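\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,natbib,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the expansion of the depth-based sum and product statistics, with the sharp remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum and the product of the two depth-based $Q$ statistics are used to test whether two multivariate samples share a distribution. Theorem 1 of \citet{Chen24} expands both statistics under the null hypothesis, with remainder $o(m\Delta_m)+O_P(m^{-1/2})$, where $m$ is the sample size and $\Delta_m$ controls ties. We show that this statement is false as printed, and we prove a corrected version in about one page. The leading terms are unchanged, and $m^{-1/2}$ is replaced by the sharp rate $m^{-1/4}$. The printed formulas follow whenever $m^{5/4}\Delta_m\to\infty$, and a counterexample refutes them for every other $\Delta_m$. The proof uses one conditional variance bound and one inequality for ranks. It also covers the Euclidean depth with normal data, where the observations are dependent given the fitted depth.
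\end{abstract}

\noindent{\small\textbf{Keywords:} data depth, $Q$ statistic, two-sample problem, Hoeffding decomposition, sharp remainder}

\section{Introduction}

Comparing two groups of multivariate measurements, such as the Raman spectra of tissue studied by \citet{Chen24}, leads to a test of $H_0:F=G$ against $H_1:F\ne G$. A depth function $D(z;F)\in[0,1]$ orders the points $z\in\mathbb R^d$ from the center outward, so rank methods become available. For independent samples $x_1,\dots,x_m$ from $F$ and $y_1,\dots,y_n$ from $G$, with empirical distributions $F_m$ and $G_n$, \citet{Liu93} proposed
\[
Q(F_m,G_n)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n 1\{D(x_i;F_m)\le D(y_j;F_m)\}.
\]
Put $Q_1=Q(F_m,G_n)$, $Q_2=Q(G_n,F_m)$ and $N=mn/(m+n)$. The sum and product statistics of \citet{Chen23} are
\[
S_{m,n}=-N(Q_1+Q_2-1),\qquad P_{m,n}=-N\big(Q_1Q_2-\tfrac14\big).
\]

The first-order theory of $Q_1$ was developed by \citet{Zuo06}. \citet{Gnettner24} closed a gap in it under the null hypothesis, caused by evaluating the depth at the points used to fit it. They also bounded $Q_1+Q_2-1$ by $O_P(m^{-3/4})$ and found its limit law for the univariate halfspace depth. \citet{Gao24} combined the decomposition of \citet{Hoeffding48} with the expansion of \citet{Cox87}. Building on this, \citet[Theorem 1]{Chen24} stated expansions of $S_{m,n}$ and $P_{m,n}$ for general depths. Theirs is the only general argument known to us. It rests on six lemmas, a third-order Cox--Reid remainder and a long covariance calculation.

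We give a much shorter argument, but we do not prove the theorem exactly as printed, because it is false. Two changes are needed, and we show that each is forced. First, the remainder $O_P(m^{-1/2})$ must become $O_P(m^{-1/4})$. Second, Assumption 4 of \citet{Chen24} is too weak, when read literally, to give even the leading term. We replace it by a variance bound, which is implied by the conditional independence that their proof actually uses.

The simplification comes from expanding each $Q$ statistic separately. One sample is then independent of the kernel, and conditioning on the other disposes of the degenerate term in one line. The same expansion serves for both the sum and the product. The Hoeffding decomposition and the leading terms are those of \citet{Gao24} and \citet{Chen24}. Conditioning on the first sample and the identity for ties go back to \citet{Zuo06}. Our rank inequality is a population analogue of the comparison between Kendall's distance and Spearman's footrule in \citet{Diaconis77}.

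Section 2 states the assumptions and the theorem, Section 3 gives the counterexamples, and Section 4 concludes. The proof of the theorem occupies Appendices \ref{app:lemmas} and \ref{app:main} and uses no result from the papers above.

\section{Sum and product statistics}

\subsection{Definitions and properties}

Throughout, $F=G$ and $m/n\to c\in(0,\infty)$. Write $D=D(\cdot;F)$ and $D_m=D(\cdot;F_m)$. Let $X\sim F$ be independent of the data, and let $D(X)$ have density $f$. We write $F\psi=\int\psi\,dF$, and $\|\cdot\|$ is the norm of $L^2(F)$ or $L^2(F\times F)$. Such integrals, and $E_X$, hold the data fixed. Define
\begin{align*}
I(x,y)&=1\{D(x)\le D(y)\}, & R(z)&=F\{D\le D(z)\},\\
I_m(x,y)&=1\{D_m(x)\le D_m(y)\}, & R_m(z)&=F\{D_m\le D_m(z)\}.
\end{align*}
The rank $R(X)$ is uniform on $[0,1]$. Ties are measured by $\pi_m(z)=F\{D_m=D_m(z)\}$ and $\tau_m=F\pi_m$. Thus $\tau_m=\sum_kp_k^2$, where the $p_k$ are the masses of the atoms of $D_m(X)$ given the data. Set
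\[
\rho_s(z)=E_X\big[(D_m(z)-D_m(X))^s\mid D(X)=D(z)\big],\qquad
\ell_m=f(D)\rho_1,\qquad r_m=R_m-R-\ell_m.
\]
A prime marks the same object built from $G_n$, as in $I'_n$, $\ell'_n$ and $\tau'_n$. The leading terms are
\[
A=(G_n-F_m)(\ell_m-\ell'_n),\qquad L=(G_n-F_m)R.
\]

In this notation, Theorem 1 of \citet{Chen24} asserts that
\begin{equation}\label{printed}
\begin{aligned}
S_{m,n}&=-NA+o(N\Delta_m)+O_P(m^{-1/2}),\\
P_{m,n}&=NL^2-\tfrac12NA+o(N\Delta_m)+O_P(m^{-1/2}),
\end{aligned}
\end{equation}
where we read $o(\cdot)$ in probability. Its hypotheses, which we call Assumptions 1--4, are as follows.
\begin{enumerate}
\item $E\sup|D_m-D|^\alpha=O(m^{-\alpha/2})$, with $\alpha=4$.
\item $E\tau_m=o(\Delta_m)$, where $\Delta_m\to0$.
\item Given some conditioning variable, the values of $\rho_1$ within each sample are pairwise independent, and those of $\ell_m$ have mean zero. With $\partial$ the derivative in the depth level, the average of $\partial(f\rho_2)$ over either sample and the supremum of $\partial^2(f\rho_3)$ are $O_P(m^{-3/2})$.
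\item Let $h=I_m-I'_n$. Given some conditioning variable, $h(x_i,y_j)$ has mean zero and is independent of $h(x_k,y_l)$ whenever $i\ne k$ and $j\ne l$.
\end{enumerate}
Their proof also applies the Cox--Reid theorem, and so relies on its smoothness hypotheses.

\subsection{Asymptotic distribution}

Let $\Lambda_m$ be a statistic of the first sample that determines $D_m$. Call a function or a kernel \emph{admissible} if it is determined by $\Lambda_m$ and depends on each argument $z$ only through $(D(z),D_m(z))$. All of $I$, $I_m$, $R$, $R_m$, $\pi_m$, $\ell_m$ and $r_m$ are admissible.

\begin{assumption}[Ties]\label{ties}
$E\tau_m+E\tau'_n=o(\Delta_m)$, where $0<\Delta_m\to0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{smooth}
$\|\ell_m\|=O_P(m^{-1/2})$ and $\|r_m\|=O_P(m^{-3/4})$.
\end{assumption}

\begin{assumption}[Conditioning]\label{cond}
There is a function $K_m=O_P(1)$ of $\Lambda_m$ such that, for large $m$ and almost every value of $\Lambda_m$, every admissible $\psi\in L^2(F)$ satisfies
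\[
E\big[\{(F_m-F)\psi\}^2\mid\Lambda_m\big]\le K_m\|\psi\|^2/m.
\]
\end{assumption}

Since $G_n$ has the law of $F_n$, the last two assumptions apply to the second sample as well. They follow from more primitive conditions.

\begin{proposition}\label{verify}
\textup{(a)} Suppose $\sup|D_m-D|=O_P(m^{-1/2})$. Suppose also that, given the data, $(D(X),D_m(X)-D(X))$ has a density $p_m(t,b)$ relative to $dt\,\nu_m(db)$, for some measure $\nu_m$, with
\[
|p_m(t,b)-p_m(s,b)|\le\lambda_m(b)|t-s|\quad(s,t\in\mathbb R),\qquad \int\lambda_m\,d\nu_m=O_P(1).
\]
Then Assumption \ref{smooth} holds, and $\sup|r_m|=O_P(m^{-1})$.

\textup{(b)} Suppose that, given $\Lambda_m$, the pairs $(D(x_i),D_m(x_i))$ are pairwise independent, each with the law of $(D(X),D_m(X))$. Then Assumption \ref{cond} holds with $K_m=1$.

\textup{(c)} Suppose $\Lambda_m=\sum_{i\le m}T(x_i)$, where $T(X)\in\mathbb R^p$ has a finite second moment and $\Lambda_k$ has a bounded density for some $k$. Then Assumption \ref{cond} holds.
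\end{proposition}

\begin{remark}\rm
Assumption \ref{ties} is Assumption 2 stated for both samples. Part (a) uses Assumption 1 and a first-order form of the Cox--Reid domination hypothesis. An integrable bound on $\partial_t^2p_m$ implies this form, because $p_m$ vanishes for $t\notin[0,1]$. No condition on $\rho_2$ or $\rho_3$ is needed. Part (b) is the sense in which \citet{Chen24} use Assumption 4: their Lemma 2 integrates each observation against $F$ while holding the fitted depths fixed. This independence fails when $\Lambda_m$ is the sample mean, and part (c) covers that case.
\end{remark}

\begin{theorem}\label{main}
Under the null hypothesis and Assumptions \ref{ties}--\ref{cond},
\begin{align}
S_{m,n}&=-NA+o_P(N\Delta_m)+O_P(m^{-1/4}),\label{S}\\
P_{m,n}&=NL^2-\tfrac12NA+o_P(N\Delta_m)+O_P(m^{-1/4}).\label{P}
\end{align}
In particular, \eqref{printed} holds whenever $m^{5/4}\Delta_m\to\infty$.
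\end{theorem}

The last case includes $\Delta_m=m^{-1}$, the choice that yields limit laws.

\begin{remark}\label{euclid}\rm
Take $F=\mathcal N(0,1)$ and the Euclidean depth $D(z;H)=1/\{1+(z-\mu_H)^2\}$, where $\mu_H$ is the mean of $H$. Assumptions \ref{ties}--\ref{cond} hold for every $\Delta_m$, and
\[
S_{m,n}\xrightarrow{d}-Z_1Z_2,\qquad P_{m,n}\xrightarrow{d}Z_3^2-\tfrac12Z_1Z_2.
\]
Here $(Z_1,Z_2,Z_3)$ is centered normal with variances $1$, $2/(\sqrt3\pi)$ and $1/12$. The covariance of $Z_1$ and $Z_2$ is $-1/\pi$, and $Z_3$ is independent of both. This confirms the limit laws in Remark 3 of \citet{Chen24}; see Appendix \ref{app:euclid}.
\end{remark}

\section{Sharpness of the expansion}

The examples below have $n=m$ and $\tau_m=0$, so every positive null sequence $\Delta_m$ is allowed.

\begin{theorem}\label{sharp}
\textup{(a)} There are a distribution and a depth on $\mathbb R^2$ that satisfy Assumptions 1--4, the Cox--Reid hypotheses and Assumptions \ref{ties}--\ref{cond}, and for which, with some $c_0>0$,
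\[
\liminf_{m\to\infty}P\big(|S_{m,m}+NA|\ge c_0m^{-1/4}\big)>0.
\]
Hence \eqref{printed} fails for every $\Delta_m$ such that $m^{5/4}\Delta_m\not\to\infty$.

\textup{(b)} For the Euclidean depth and $F=\mathcal N(0,1)$, the error $S_{m,m}+NA$ is not $o_P(m^{-1/4})$.

\textup{(c)} There are a distribution and a function $D(\cdot;\cdot)$ that satisfy Assumptions 1--4, \ref{ties} and \ref{smooth}, and for which $S_{m,m}+NA$ has a nondegenerate normal limit.
\end{theorem}

Part (a) refutes the printed rate under both the literal and the intended reading of Assumption 4. Part (b) shows that the rate also fails in the worked example of \citet{Chen24}. The function in (c) is artificial. It shows that Assumption \ref{cond} cannot be replaced by the literal Assumption 4.

\begin{remark}\rm
The incorrect rate originates in Lemma 3 of \citet{Chen24}, which claims that $Eh(x_1,y_1)^2=O(m^{-1})$. Its proof evaluates the probability of a set difference $B\setminus B'$ as $P(B)-P(B')$, although the events are not nested. In example (a), $Eh(x_1,y_1)^2$ has order $m^{-1/2}$.
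\end{remark}

\section{Conclusions and Limitations}

The leading terms found by \citet{Chen24} follow from two elementary lemmas, and the best general remainder is of order $m^{-1/4}$. The printed rate is not recovered when $\Delta_m=O(m^{-5/4})$, and Theorem \ref{sharp} shows that it cannot be. Among standard examples, we have checked all our assumptions only for the Euclidean depth with normal data. We make no claim that they hold for the Mahalanobis, halfspace, projection or spatial depths.

\appendix
\section*{Appendix}

\section{Verification of Assumptions}

We prove Proposition \ref{verify}.

(a) Let $\delta=\sup|D_m-D|$ and $\Gamma=\int\lambda_m\,d\nu_m$. The density vanishes unless $t\in[0,1]$ and $|b|\le\delta$, so the Lipschitz bound gives $p_m\le\lambda_m$. With $t=D(z)$ and $b_0=D_m(z)-D(z)$,
\[
R_m(z)-R(z)=\int\!\int_t^{t+b_0-b}p_m(s,b)\,ds\,\nu_m(db),\qquad
\ell_m(z)=\int(b_0-b)\,p_m(t,b)\,\nu_m(db).
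\]
Since $|b_0-b|\le2\delta$, we get $|\ell_m|\le2\delta\Gamma$ and $|r_m|\le2\delta^2\Gamma$.

(b) Given $\Lambda_m$, the variables $\psi(x_i)-F\psi$ are centered and uncorrelated, with variance at most $\|\psi\|^2$.

(c) Let $q_k$ be the density of $\Lambda_k$. Under the stated conditions, the density of $(\Lambda_k-E\Lambda_k)/\sqrt k$ converges uniformly to a nondegenerate normal density \citep[Theorem 19.1]{Bhattacharya76}. Hence $\sup q_k=O(k^{-p/2})$ and, by tightness, $1/q_m(\Lambda_m)=O_P(m^{p/2})$.

Split the sample into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Given $\Lambda_m$, a half of size $k$ has density
\[
q_{m-k}\Big(\Lambda_m-\sum_{i\le k}T(z_i)\Big)\Big/q_m(\Lambda_m)
\]
relative to $F^{\otimes k}$. This is the usual formula for conditioning on a sum; see \citet{Diaconis88}. For both halves the density is at most some $\kappa_m=O_P(1)$ that depends only on $\Lambda_m$. The sum of $\psi-F\psi$ over a half therefore has conditional second moment at most $\kappa_mk\|\psi\|^2$. Adding the halves gives Assumption \ref{cond} with $K_m=2\kappa_m$. \hfill$\square$

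\section{Proof of Lemmas}\label{app:lemmas}

For a kernel $w$, put $w_1(x)=\int w(x,y)\,dF(y)$ and $w_2(y)=\int w(x,y)\,dF(x)$. Their common mean is denoted by $\bar w$.

\begin{lemma}\label{moment}
Under Assumption \ref{cond}, for admissible $\psi\in L^2(F)$ and bounded admissible $w$,
\begin{align}
|(F_m-F)\psi|+|(G_n-F)\psi|&=O_P(1)\,m^{-1/2}\|\psi\|,\label{linear}\\
(F_m\times G_n)w&=F_mw_1+G_nw_2-\bar w+O_P(1)\,m^{-1}\|w\|.\label{bilinear}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
The second sample is independent of the first, so \eqref{linear} is Chebyshev's inequality given $\Lambda_m$. The error in \eqref{bilinear} equals $(G_n-F)\gamma$, where $\gamma(y)=(F_m-F)w(\cdot,y)$ depends only on the first sample. Condition on that sample, and then apply Assumption \ref{cond} to each $w(\cdot,y)$:
\[
E\big[\{(G_n-F)\gamma\}^2\mid\Lambda_m\big]\le\frac1n\int E[\gamma(y)^2\mid\Lambda_m]\,dF(y)\le\frac{K_m\|w\|^2}{mn}.
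\]
Chebyshev's inequality given $\Lambda_m$ completes the proof. \hfill$\square$

\begin{lemma}\label{rank}
$\|I_m-I\|^2\le8\|R_m-R\|$.
\end{lemma}

\noindent\textbf{Proof.}
Let $e=R_m-R$. If $I_m(x,y)\ne I(x,y)$, then $R(x)-R(y)$ and $R_m(x)-R_m(y)$ have weakly opposite signs. Hence
\[
|R(x)-R(y)|\le|e(x)-e(y)|\le2\max\{|e(x)|,|e(y)|\}.
\]
Since $R$ is uniform under $F$, the set $\{|R(x)-R(y)|\le2|e(x)|\}$ has $F\times F$ measure at most $4F|e|\le4\|e\|$. The same holds with $e(y)$ in place of $e(x)$. \hfill$\square$

\section{Proof of Theorem 1}\label{app:main}

\textbf{Step 1: One $Q$ statistic.}
Let $U=(F_m\times G_n)I$, $e=R_m-R$ and $w=I_m-I$, so that $Q_1-U=(F_m\times G_n)w$. By the definitions, $w_2=e$ and $w_1=\pi_m-e$. These have the same mean, so $\bar w=\tau_m/2$. Assumption \ref{smooth} gives $\|e\|=O_P(m^{-1/2})$, and Lemma \ref{rank} gives $\|w\|=O_P(m^{-1/4})$. By \eqref{bilinear},
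\[
Q_1-U=(G_n-F_m)e+F_m\pi_m-\tau_m/2+O_P(m^{-5/4}).
\]
For the ties, $\|\pi_m\|^2=\sum_kp_k^3\le\tau_m^{3/2}$, so $m^{-1/2}\|\pi_m\|\le(m^{-2})^{1/4}\tau_m^{3/4}\le m^{-2}+\tau_m$. By \eqref{linear} and Assumption \ref{ties}, $F_m\pi_m-\tau_m/2=o_P(\Delta_m)+O_P(m^{-2})$. Finally, $e=\ell_m+r_m$, and $(G_n-F_m)r_m=O_P(m^{-5/4})$ by \eqref{linear} and Assumption \ref{smooth}. Thus
\begin{equation}\label{Q1}
Q_1=U+(G_n-F_m)\ell_m+o_P(\Delta_m)+O_P(m^{-5/4}).
\end{equation}

\noindent\textbf{Step 2: The sum.}
Exchange the two samples. Since $D(X)$ has no atoms, $U$ becomes $1-U$ almost surely, and
\begin{equation}\label{Q2}
Q_2=1-U-(G_n-F_m)\ell'_n+o_P(\Delta_m)+O_P(m^{-5/4}).
\end{equation}
Adding \eqref{Q1} and \eqref{Q2} and multiplying by $-N\asymp-m$ gives \eqref{S}.

\medskip\noindent\textbf{Step 3: The product.}
The kernel $I$ has marginals $1-R$ and $R$, so \eqref{bilinear} gives $U=\frac12+L+O_P(m^{-1})$. By \eqref{linear}, $L=O_P(m^{-1/2})$, and the terms with $\ell_m$ and $\ell'_n$ in \eqref{Q1} and \eqref{Q2} are $O_P(m^{-1})$. So $Q_1-\frac12$ and $\frac12-Q_2$ both equal $L+o_P(\Delta_m)+O_P(m^{-1})$. Therefore
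\[
P_{m,n}=N\big(Q_1-\tfrac12\big)\big(\tfrac12-Q_2\big)+\tfrac12S_{m,n}
=NL^2+\tfrac12S_{m,n}+o_P(N\Delta_m)+O_P(m^{-1/2}),
\]
and \eqref{P} follows from \eqref{S}. If $m^{5/4}\Delta_m\to\infty$, then $m^{-1/4}=o(N\Delta_m)$, which gives \eqref{printed}. \hfill$\square$

\section{Proof of Remark 2}\label{app:euclid}

Here $\tau_m=0$, and Proposition \ref{verify}(c) applies with $T(z)=z$. It remains to check Assumption \ref{smooth}. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Put $g(z)=\sgn(z)\varphi(z)$ and $a=\bar x=O_P(m^{-1/2})$. The $O$ terms below are uniform in $z$ and in $|a|\le1/2$.

We have $f(D(z))=\varphi(z)(1+z^2)^2/|z|$ and $\rho_1(z)=\frac12\{D_m(z)-D_m(-z)\}$. Hence
\[
\ell_m(z)=2a\,g(z)\,\frac{(1+z^2)^2}{(1+z^2)^2+2a^2(1-z^2)+a^4}=2a\,g(z)+O(|a|^3).
\]
Moreover, $R(z)=2\bar\Phi(|z|)$ and
\[
R_m(z)=\bar\Phi(|z-a|+a)+\bar\Phi(|z-a|-a)=2\bar\Phi(|z-a|)+O(a^2).
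\]
So $r_m=O(a^2)$ for $|z|>|a|$, and $r_m=O(|a|)$ for $|z|\le|a|$. This gives $\|r_m\|^2=O(|a|^3)$ and proves Assumption \ref{smooth}. It also follows that
\begin{equation}\label{AE}
A=2(\bar x-\bar y)(G_n-F_m)g+O_P(m^{-3/2}).
\end{equation}

By the central limit theorem, $\sqrt N\big(\bar y-\bar x,\ 2(F_m-G_n)g,\ L\big)$ converges to a centered normal vector $(Z_1,Z_2,Z_3)$. The variances are $1$, $4\int\varphi^3=2/(\sqrt3\pi)$ and $1/12$. The covariance of $Z_1$ and $Z_2$ is $-2\int|z|\varphi^2=-1/\pi$. The other covariances vanish because $R$ is even, while $z$ and $g$ are odd. Now apply Theorem \ref{main} with $\Delta_m=m^{-1}$. \hfill$\square$

\section{Proof of Theorem 2}

Throughout, $n=m$, $N=m/2$ and $\epsilon=m^{-1/2}$. The constants $c_1,C>0$ may change from line to line.

\medskip\noindent\textbf{Part (a): the model.}
Use polar coordinates $(\varrho,\omega)$ on $\mathbb R^2$, and put $u=1-\varrho$ and $v=\cos\omega$. Under $F$, let $\omega$ be uniform and independent of $u$. Let $u$ have a $C^\infty$ density $f$ that is supported in $[\frac14,\frac34]$ and symmetric about $\frac12$. Define
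\[
\theta(H)=\frac18\int\sgn(\sin\omega)\,dH,\qquad
D(z;H)=\max\{0,\ 1-\varrho+\theta(H)\min(4\varrho,1)\,v\}.
\]
This depth is maximal at the origin, decreases along rays and vanishes at infinity. Like the Euclidean depth, it is not affine invariant, and Assumptions 1--4 do not require it to be. On the support of $F$ it equals $u+\theta(H)v$, and $\theta(F)=0$.

Write $\theta=\theta(F_m)$ and $\theta'=\theta(G_m)$. The sign of $\sin\omega$ is independent of $(u,v)$. So, given $(\theta,\theta')$, the $2m$ observed pairs $(u,v)$ are still independent with their original law. There are no ties, so Assumptions 2 and \ref{ties} hold. Assumptions 4 and \ref{cond} hold with conditioning variables $(\theta,\theta')$ and $\theta$, respectively. Assumption 1 follows from $\sup|D_m-D|\le|\theta|$.

The joint density of $(u,v)$ is $f(u)$ times a density on $[-1,1]$. Hence the Cox--Reid hypotheses hold, and Proposition \ref{verify}(a) applies with $p_m(t,b)=f(t)$ and $\nu_m$ the law of $\theta v$. Finally,
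\[
\rho_1=\theta v,\qquad\rho_2=\theta^2\big(v^2+\tfrac12\big),\qquad\rho_3=\theta^3\big(v^3+\tfrac32v\big).
\]
Given $\theta$, both $f(u)v$ and $f'(u)(v^2+\frac12)$ are bounded and centered, because $Fv=0$ and $\int ff'=0$. Since $\theta=O_P(\epsilon)$ and $f''$ is bounded, Assumption 3 follows.

\medskip\noindent\textbf{Part (a): the remainder.}
Let $h=I_m-I'_m$ and $\chi=R_m-R'_m$. Then $h_2=\chi$, $h_1=-\chi$ and $\bar h=0$. The kernel $\tilde h(x,y)=h(x,y)+\chi(x)-\chi(y)$ therefore has zero marginals. With $W=\sum_{i,j}\tilde h(x_i,y_j)$, almost surely
\[
Q_1+Q_2-1=(F_m\times G_m)h=A+(G_m-F_m)(r_m-r'_m)+m^{-2}W.
\]
The middle term is $O_P(m^{-3/2})$, by conditional independence and the bound $\sup|r_m|=O_P(m^{-1})$. Hence
\begin{equation}\label{W}
S_{m,m}+NA=-W/(2m)+O_P(m^{-1/2}).
\end{equation}

The event $\{|\theta|\le\epsilon,\ |\theta'|\le\epsilon,\ |\theta-\theta'|\ge\epsilon/8\}$ has probability bounded away from zero, by the central limit theorem. Condition on a value of $(\theta,\theta')$ in this event. Then $h(x,y)\ne0$ exactly when $u(x)-u(y)$ lies between $\theta\{v(y)-v(x)\}$ and $\theta'\{v(y)-v(x)\}$, apart from endpoints. The difference $u(x)-u(y)$ is independent of the $v$'s and has a continuous density that is positive at $0$. Thus $Eh^2\ge c_1\epsilon$. Since $f$ is bounded, $E[h^2\mid y]\le C\epsilon$ and $|\chi|\le C\epsilon$. For large $m$ it follows that
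\[
E\tilde h^2\ge c_1\epsilon,\qquad E[\tilde h^2\mid y]\le C\epsilon,\qquad|\tilde h|\le3.
\]
The terms of $W$ are uncorrelated, so $EW^2=m^2E\tilde h^2\ge c_1m^{3/2}$.

For centered i.i.d.\ variables, $E(\sum_{i\le m}\xi_i)^4\le mE\xi_1^4+3m^2(E\xi_1^2)^2\le4m^2E\xi_1^4$. Apply this first given the $x$'s, and then given $y_1$:
\[
EW^4\le4m^2E\Big(\sum_i\tilde h(x_i,y_1)\Big)^4\le Cm^2(m\epsilon+m^2\epsilon^2)\le Cm^3.
\]
The Paley--Zygmund inequality gives $P(W^2\ge\frac12EW^2)\ge(EW^2)^2/(4EW^4)\ge c_1$. Together with \eqref{W}, this proves the lower bound. If $m^{5/4}\Delta_m$ is bounded along a subsequence, then \eqref{printed} would make the error $o_P(m^{-1/4})$ along that subsequence, a contradiction.

\medskip\noindent\textbf{Part (b).}
Suppose the error is $o_P(m^{-1/4})$. By \eqref{AE},
\begin{equation}\label{shift}
S_{m,m}+2N(\bar x-\bar y)(G_m-F_m)g=o_P(m^{-1/4}).
\end{equation}
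We use a standard contiguity argument. Add $\epsilon$ to all $2m$ observations. The likelihood ratio of the shifted law has second moment $\exp(2m\epsilon^2)=\exp(2)$. By the Cauchy--Schwarz inequality, \eqref{shift} therefore holds for the shifted data too. The shift changes neither $S_{m,m}$ nor $\bar x-\bar y$. Subtracting the two relations gives
\[
\sqrt N(\bar x-\bar y)\cdot m^{3/4}(G_m-F_m)\{g(\cdot+\epsilon)-g\}=o_P(1).
\]
The first factor is standard normal. For the second,
\[
g(z+\epsilon)-g(z)=2\varphi(0)\,1\{-\epsilon<z<0\}+O(\epsilon)
\]
uniformly for $z\notin\{-\epsilon,0\}$. The $O(\epsilon)$ part contributes $O_P(m^{-1/4})$ to the second factor. The two sample counts in $(-\epsilon,0)$ are i.i.d.\ binomial with mean asymptotic to $\varphi(0)\sqrt m$. So the second factor has a nondegenerate normal limit. Neither limit law has an atom at $0$, so the product cannot tend to $0$ in probability. This is a contradiction.

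\medskip\noindent\textbf{Part (c).}
Keep $F$ from part (a). Let $s(z)$ be the population depth of part (a) minus $\frac12$, so that $s=u-\frac12$ on the support. Define a new function
\[
D(z;H)=\tfrac12+\big(1-\sqrt{H(\{z\})}\big)s(z).
\]
Then $D_m=D$ except at the $x_i$, where $s$ is multiplied by $1-\epsilon$. Assumptions 1, 2 and \ref{ties} are immediate. Proposition \ref{verify}(a) applies with $\nu_m$ the point mass at $0$.

Almost surely, $\rho_k(x_i)=(-\epsilon s(x_i))^k$ and $\rho_k(y_j)=0$. As a function of $s$, the product $f\rho_1$ is odd and $f\rho_2$ is even, so $\partial(f\rho_2)$ is odd. The law of $s$ is symmetric, so Assumption 3 holds with trivial conditioning. Also,
\[
h(x_i,y_j)=1\{(1-\epsilon)s(x_i)\le s(y_j)\}-1\{s(x_i)\le(1-\epsilon)s(y_j)\}.
\]
The right side is a nonrandom kernel, with mean zero by symmetry, so Assumption 4 holds with trivial conditioning.

This kernel has squared norm $O(\epsilon)$. If $\Psi$ is the distribution function of $s$, both of its marginals equal
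\[
\Psi\big(s/(1-\epsilon)\big)-\Psi\big((1-\epsilon)s\big)=2\epsilon\,sf(u)+O(\epsilon^2),
\]
and the $O(\epsilon^2)$ term is centered. The proof of Lemma \ref{moment} applies to any nonrandom kernel with $K_m=1$, and gives
\[
Q_1+Q_2-1=2\epsilon\,(F_m+G_m)\{sf(u)\}+O_P(m^{-5/4}).
\]
On the other hand, the values of $\rho_1$ above give $A=\epsilon\,(F_m+G_m)\{sf(u)\}$. Therefore
\[
S_{m,m}+NA=-\tfrac12\sqrt m\,(F_m+G_m)\{sf(u)\}+o_P(1),
\]
which has a nondegenerate normal limit. \hfill$\square$

\end{document}
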